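\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}
\usepackage[ruled]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}

\title{\bfseries Sharp moment conditions for sub-Gaussian deviations in one-round distributed principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Bao and Zhang [arXiv:2010.06851] analyzed one-round distributed principal component analysis (PCA) for heavy-tailed data. They needed four moments under symmetric innovation and six otherwise, and asked whether the difference is necessary. We show that it is, if messages are short and a sub-Gaussian deviation bound is required. Let each of $m$ machines hold $n\ge d$ observations in $\R^d$ with bounded directional moments of order $p\ge4$. Let $N=mn$, and let the rank and the eigengap be fixed. For every $m$, one round of $O(d\log N)$ bits per machine gives error $O(\sqrt{(d+t)/N}+(d\log N/n)^{(p-2)/4})$ with probability $1-e^{-t}$. The second term is negligible for up to $(n/d)^{p/2-2}$ machines. With more machines, no one-round protocol attains the sub-Gaussian bound at $t=d$ unless it sends $d^2(d/n)^{p/4-1}$ bits in total. Both thresholds hold up to logarithmic factors. In particular, six is the smallest number of moments for which messages of nearly linear length cover the whole range $m\le n/(d\log^2N)$. For $m\le n/d$ and at least $Cd\log^6N$ bits per machine, we also determine the minimax error up to logarithmic factors, for every $p\ge4$, confidence level, budget and fraction of outliers chosen independently of the sample. Our estimators are not computationally efficient.
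\end{abstract}

\section{\textbf{Introduction}}
When all observations are in one place, heavy tails cost little in PCA. Minsker (2018)\cite{Min} and Ke et al.\ (2019)\cite{Ke} obtained exponential concentration for shrinkage and truncated covariance estimators under four moments. Under $L_4$--$L_2$ norm equivalence, Abdalla and Zhivotovskiy (2022)\cite{AZ} and Oliveira and Rico (2022)\cite{OR} reached the Gaussian deviation bound. For bounded moments and a fixed rank and eigengap, their results give an estimator of the leading spectral projector $\Pi$ from $N$ observations such that
\begin{equation}\label{sg}
\|\widehat\Pi-\Pi\|_F\le C\sqrt{\frac{d+t}{N}}\qquad\text{with probability at least }1-e^{-t}.
\end{equation}

For data stored on $m$ machines with $n$ observations each, Fan et al.\ (2019)\cite{Fan} averaged the local spectral projectors; see also Garber, Shamir and Srebro (2017)\cite{GSS}. For sub-Gaussian data this has the pooled rate when $m\lesssim n/d$, a restriction that disappears under symmetric innovation. Li, Bao and Zhang (2020)\cite{LBZ} combined this algorithm with truncation. They proved $\psi_1$-norm bounds under four moments with symmetric innovation and under six moments without it, and left the asymmetric case with four moments open. Later work treats elliptical laws (He, Liu and Wang (2022)\cite{HLW}), failures of entire machines (Charisopoulos and Damle (2022)\cite{CD}), consistency for independent components with six moments (Li et al.\ (2025)\cite{LLW}), and additional rounds (Li, Zhang and Zhou (2025)\cite{LZZ}). These papers analyze particular algorithms. Lower bounds for arbitrary protocols, such as those of Braverman et al.\ (2016)\cite{BGM} and Barnes, Han and \"Ozg\"ur (2020)\cite{BHO}, do not address the role of moments.

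We ask how many moments are needed for (\ref{sg}) when each machine sends one short message. Up to logarithms, $p$ moments support
\[
m_*=(n/d)^{p/2-2}
\]
machines. We give a protocol with $O(d\log N)$ bits per machine that works up to $m_*$. Beyond $m_*$, every one-round protocol whose total budget is well below $d^2(d/n)^{p/4-1}$ fails, even on i.i.d.\ data. Since $m_*=n/d$ at $p=6$, the sixth moment in \cite{LBZ} is the critical one for the usual range of $m$. Under symmetric innovation, four moments cover that range. For $m\le n/d$ and budgets of at least $Cd\log^6N$ bits, we match the lower bound up to logarithms, also in the presence of outliers chosen independently of the sample. Note that (\ref{sg}) is stronger than a $\psi_1$-norm bound of order $\sqrt{d/N}$. Our lower bound does not exclude the latter under four moments.

The obstruction is a small set of rare observations that recur, with noise, on every machine. Each machine sees a sample that looks ordinary, but the errors caused by these observations do not average out. Their effect is governed by $\sqrt{\gamma d/n}$, where $\gamma$ is their proportion. The same quantity occurs in the sensitivity bound of Iverson et al.\ (2026)\cite{IKMS} for a single Gaussian sample. Aliakbarpour et al.\ (2026)\cite{ABLY} study outliers inside honest batches. Neither work restricts communication.

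Section \ref{S2} sets up the model and Section \ref{S3} describes the algorithm. The results are in Section \ref{S4}, and their limitations are discussed in Section \ref{S5}. Appendix A contains the proofs.

\section{\textbf{Notation and definitions}}\label{S2}
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm. Matrices treated as vectors carry the Frobenius inner product. Let $\psi_a(z)=(|z|\wedge a)\operatorname{sign}(z)$. We fix $K\ge1$, $p\ge4$ and $\kappa\ge3\sqrt p$, and put $q=p/2$. The constants $c,C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $(K,p,\kappa)$. We assume $2K\le d\le n$ and $N=mn\ge3$, and set $L=\log N$.

\begin{definition}\label{D1}
In an instance with outlier fraction $\varepsilon\in[0,1]$, the vectors $X_i^{(\ell)}\in\R^d$, $i\le n$, $\ell\le m$, are independent, centered, and identically distributed within each machine $\ell$. They satisfy $\E|\langle u,X_i^{(\ell)}\rangle|^p\le\kappa^p$ for all unit $u$. Their covariance matrices $\Sigma^{(\ell)}$ satisfy $\lambda_K-\lambda_{K+1}\ge1$ and share the projector $\Pi$ onto the top $K$ eigenvectors. The observed rows $Y_i^{(\ell)}$ equal $X_i^{(\ell)}$, except at a fixed unknown set of at most $\varepsilon N$ positions, where they take fixed arbitrary values.
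\end{definition}

\begin{definition}[Fan et al.\ (2019)\cite{Fan}]
A law has symmetric innovation if its covariance has an orthonormal eigenbasis $(v_j)$ such that the law is invariant under each reflection $I-2v_jv_j^T$.
\end{definition}

\begin{definition}
In a $B$-bit one-round protocol, each machine sends one of at most $2^B$ messages, and the center outputs a rank-$K$ projector $\widehat\Pi$. Computation and shared randomness are unrestricted. Given $(\varepsilon,t)$, let $\mathcal R(B)$ be the infimum of the numbers $\varrho$ for which some such protocol satisfies $\PP(\|\widehat\Pi-\Pi\|_F>\varrho)\le e^{-t}$ on every instance.
\end{definition}

\section{\textbf{Filtered distributed PCA algorithm}}\label{S3}
The algorithm uses a local average that removes groups of rows pointing in a common direction. Given vectors $y_1,\dots,y_n$ and $\tau>0$, first replace by zero those of norm greater than $\tau$. With a large absolute constant $C_1$, put
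\[
a_j=C_1\left(\tau\sqrt{L/j}+(n/j)^{1/q}\right).
\]
Call a set of $j$ rows \emph{aligned} if some unit vector $u$ satisfies $\langle u,y_i\rangle>a_j$ for all of them. Keep a largest set of rows that has no aligned subset. Define $\operatorname{Filter}_\tau(y_1,\dots,y_n)$ as their sum divided by $n$. In any direction, the $j$-th largest projection of a kept row is at most $a_j$. Hence any $k$ kept rows satisfy
\begin{equation}\label{profile}
\sum|\langle u,y_i\rangle|\le2\sum_{j\le k}a_j\lesssim\tau\sqrt{Lk}+n^{1/q}k^{1-1/q}\qquad(|u|=1).
\end{equation}

Next let $A$ be a symmetric pilot matrix with $\lambda_K(A)-\lambda_{K+1}(A)\ge1$. Let $U\in\R^{d\times K}$ hold its top eigenvectors, and put $P=UU^T$ and $Q=I-P$. On the space $\mathcal H=\{G:G=QGP\}$, the map $\mathcal D(G)=GA-AG$ is self-adjoint with eigenvalues at least one. For $G',G''\in\mathcal H$, define
\[
\Phi(S;G',G'')=\mathcal D^{-1}\left[(Q-G')S(P+G'')\right]\in\mathcal H.
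\]
The range of $P+G$ is invariant under $\Sigma$ exactly when $(Q-G)\Sigma(P+G)=0$. As $(Q-G)A(P+G)=-\mathcal D(G)$, this is the Riccati equation of Stewart (1973)\cite{Ste}:
\begin{equation}\label{riccati}
G=\Phi(\Sigma-A;G,G).
\end{equation}
The map $\Phi$ is affine in each argument separately. We iterate it with independent inputs, so that its nonlinearity creates no bias. Sample splitting is used for the same purpose by Koltchinskii and Li (2023)\cite{KoLi}.

\begin{algorithm}[ht]
\caption{Filtered Distributed PCA}\label{Al}
\KwIn{The rows $Y_i^{(\ell)}$; $r=\lceil p\rceil$, $n'=\lfloor n/2^{r+1}\rfloor$ and $\tau=\sqrt{n'/L}$.}
\For{each machine $\ell$}{
Form $2^{r+1}$ disjoint blocks of $n'$ rows. Compute the pilot $A$ of Lemma \ref{L3} from the first block\;
Let $\operatorname{Refine}(0)=0$. To evaluate $\operatorname{Refine}(j)$, obtain $G',G''$ from two separate calls to $\operatorname{Refine}(j-1)$. Take an unused block, set $Z_i=\Phi(Y_iY_i^T;G',G'')$, and return
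$\Lambda_j\operatorname{Filter}_\tau(Z_1/\Lambda_j,\dots,Z_{n'}/\Lambda_j)-\Phi(A;G',G'')$\;
Obtain $G',G''$ from two separate calls to $\operatorname{Refine}(r)$. Send $W'_\ell=(P+G')U$ and $W''_\ell=(P+G'')U$, rounded to Frobenius accuracy $1/N$\;
}
\KwOut{The top $K$ projector of the symmetric part of $m^{-1}\sum_\ell W'_\ell (W''_\ell)^T$.}
\end{algorithm}

The constants $\Lambda_j$ depend only on $(K,p,\kappa)$ and are chosen in the proof of Theorem \ref{T1}. The algorithm sends $O(d\log N)$ bits per machine and does not use $t$ or $\varepsilon$.

\section{\textbf{Main results}}\label{S4}
\subsection{\textbf{Robust local estimation}}
The first two lemmas concern vector averages. In them $n$, $d$ and $N=mn$ are generic, with $d\le N$, and $L$ is any number at least $1\vee\log N$. The vectors $X_i^{(\ell)}\in\R^d$ are independent, identically distributed within machines, and satisfy
\[
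\E|\langle u,X_i^{(\ell)}\rangle|^q\le1\quad(|u|=1),\qquad\text{so that}\qquad\E|X_i^{(\ell)}|^q\le d^{q/2}.
\]
At most $\varepsilon N$ of them are replaced by outliers. Let $\cL_1,\dots,\cL_m$ be fixed linear maps of norm at most one from $\R^d$ into a common Euclidean space. Let $t\ge1$, and put
\[
\gamma=\varepsilon+t/N,\qquad\delta_0=\sqrt{(d+t)/N}+\gamma^{1-1/q}.
\]
We assume $\gamma\le1$.

\begin{lemma}\label{L1}
Let $f_\ell$ be the output of $\operatorname{Filter}_\tau$ on machine $\ell$. With probability at least $1-Ce^{-t}$,
\[
\left|\frac1m\sum_\ell\cL_\ell\left(f_\ell-\E X_1^{(\ell)}1_{\{|X_1^{(\ell)}|\le\tau\}}\right)\right|\lesssim\delta_0+\tau\sqrt{\frac{\gamma L}{n}}.
\]
\end{lemma}

With longer messages, the center can itself remove the exceptional rows.

\begin{lemma}\label{L2}
Suppose that $\E|X_i^{(\ell)}|^2\le\omega d$ for a known $\omega\in(0,1]$, and that the maps $\cL_\ell$ take values in $\R^d$ and are known to the center. If $B\ge CdL^6$, there is a $B$-bit one-round estimator $\widehat\mu$ such that, with probability at least $1-Ce^{-t}$,
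\[
\left|\widehat\mu-\frac1m\sum_\ell\cL_\ell\E X_1^{(\ell)}\right|\lesssim\delta_0+L^3\sqrt{\frac{\omega\gamma d(d+t)}{mB}}.
\]
\end{lemma}

The pilot is a median-of-means estimator in the manner of Depersin (2020)\cite{Dep}, made adaptive by Lepski's method.

\begin{lemma}\label{L3}
In the setting of Definition \ref{D1}, let $o_\ell$ be the number of outliers on machine $\ell$. From a block of $n'\asymp n$ rows, the machine can compute $0\preceq A_\ell\preceq\kappa^2I$ with $\lambda_K(A_\ell)-\lambda_{K+1}(A_\ell)\ge1$ such that $\eta_\ell=\|A_\ell-\Sigma^{(\ell)}\|_2$ satisfies
\[
\eta_\ell^2\lesssim1\wedge\frac{d+o_\ell+T_\ell}{n}.
\]
Here the $T_\ell\ge0$ are random, and for each $z\ge0$ and $t\ge1$ we have $\sum_\ell(T_\ell-z)_+\lesssim me^{-z/32}+t$ with probability at least $1-e^{-t}$.
\end{lemma}

\subsection{\textbf{Distributed estimation with finite moments}}
We return to Definition \ref{D1}. The first theorem holds for any number of machines.

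\begin{theorem}\label{T1}
For every instance and every $t\ge1$, Algorithm \ref{Al} satisfies
\[
\|\widehat\Pi-\Pi\|_F\lesssim\sqrt{\frac{d+t}{N}}+\sqrt\varepsilon+\left(\frac{d\log N}{n}\right)^{(p-2)/4}
\]
with probability at least $1-e^{-t}$. Suppose also that all local laws have symmetric innovation, and that each row $Y$ is first replaced by $\sqrt2\,Y1_{\{|Y|^2\le2\kappa^4d\}}$ and $\kappa$ by $\sqrt2\kappa$. Then the exponent $(p-2)/4$ improves to $(p-2)/2$.
\end{theorem}

To state the lower bound, put
\[
\rho_0=\sqrt{\frac{d+t}{N}}+\varepsilon^{1-2/p},\qquad x=\sqrt{\left(\varepsilon+\frac tN\right)\frac dn},\qquad y=\frac{mB}{n(d+t)},
\]
\[
\Psi(x,y)=\min\left\{x^{1-2/p},\ xy^{-2/p},\ xy^{-1/2}\right\}.
\]
The term $\rho_0$ is the rate for pooled data, and $\Psi$ is the cost of communicating once.

\begin{theorem}\label{T2}
For all $m\ge1$, $B\ge d$, $\varepsilon\in[0,1]$ and $2\le t\le N$,
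\[
\mathcal R(B)\gtrsim\rho_0+\frac{\Psi(x,y)}{\sqrt{\log d}}.
\]
This remains true if all machines are known to have the same law.
\end{theorem}

\begin{corollary}\label{C1}
Let $\varepsilon=0$, $m_*=(n/d)^{p/2-2}$ and $B_*=d^2(d/n)^{p/4-1}$.
\begin{enumerate}
\item[(a)] If $m\le m_*/L^{p/2-1}$, Algorithm \ref{Al} satisfies (\ref{sg}) for every $t\ge1$.
\item[(b)] For $t=d$ and every $B\ge d$,
\[
\mathcal R(B)\gtrsim\sqrt{\frac{d}{N\log d}}\,\min\left\{\left(\frac m{m_*}\right)^{1/p},\left(\frac{B_*}{mB}\right)^{2/p}\right\}.
\]
\item[(c)] Throughout the range $m\le n/(dL^2)$, the bound (\ref{sg}) is attainable with $O(d\log N)$ bits per machine if $p=6$, or if $p=4$ and the laws have symmetric innovation. If $4\le p<6$, this range contains a sequence $(d,n,m)$ with $d\to\infty$ along which $\mathcal R(d^{9/8})\ge d^{\,c}\sqrt{d/N}$ at $t=d$.
\end{enumerate}
\end{corollary}

All three terms of $\Psi$ are sharp up to logarithms when $m\le n/d$.

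\begin{theorem}\label{T3}
If $B\ge Cd\log^6N$, $\varepsilon\in[0,1]$ and $2\le t\le N$, then $\mathcal R(B)\lesssim\rho_0+\Psi(x,y)\log^3N+d/n$. In particular, if also $m\le n/d$, then
\[
\rho_0+\frac{\Psi(x,y)}{\sqrt{\log d}}\ \lesssim\ \mathcal R(B)\ \lesssim\ \rho_0+\Psi(x,y)\log^3N.
\]
\end{theorem}

\begin{remark}
While $y\le x$, the value of $\Psi$ does not depend on $B$. If in addition $t/N\le\varepsilon\le d/n$, then $\Psi$ is of the order of the pooled outlier term with $\varepsilon$ enlarged to $\sqrt{\varepsilon d/n}$. This loss from outliers is already present at constant confidence.
\end{remark}

\begin{remark}
The proofs borrow several tools. The clipping argument follows Lugosi and Mendelson (2021)\cite{LM}. Lemma \ref{L1} uses the margin perceptron as a sample compression scheme. Lemma \ref{L2} combines geometric subsampling (Indyk and Woodruff (2005)\cite{IW}), multilevel telescoping (Giles (2008)\cite{Gil}) and channel simulation (Harsha et al.\ (2010)\cite{HJMR}). Theorem \ref{T2} bounds the Fisher information of a message as in \cite{BHO}. It conditions on a shared Gaussian component, a device used for correlation estimation by Hadar et al.\ (2019)\cite{HLPS}.
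\end{remark}

\section{\textbf{Discussion}}\label{S5}
Four moments give the bound (\ref{sg}) for pooled data. With one round of short messages, the number of moments instead determines how many machines can be used, and this accounts for the difference between four and six moments in \cite{LBZ}. Several questions remain. Our bounds differ by logarithmic factors, and the full trade-off between bits and error is established only for $m\le n/d$. We do not track the dependence on $K$, the eigengap or the effective rank, and we do not claim that the exponent under symmetric innovation is optimal. The filter, the pilot and the code in Lemma \ref{L2} use exhaustive search. Finally, the lower bound does not cover protocols with several rounds.

\appendix
\section{\textbf{Appendix}}
A failure probability $Ce^{-t}$ becomes $e^{-t}$ after replacing $t$ by $t+\log C$, which changes only constants. We use the Davis--Kahan theorem in the form of Yu, Wang and Samworth (2015)\cite{YWS}: a symmetric perturbation $E$ of a matrix with eigengap at least one moves its top $K$ projector by $O(\|E\|_2)$ in Frobenius norm.

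\subsection{\textbf{A preliminary bound}}
Consider the setting of Lemmas \ref{L1} and \ref{L2}. Fix $\delta\ge\delta_0$, and put $h=\gamma N\ge t$ and $a=\delta/\gamma\ge\gamma^{-1/q}$. For a unit vector $u$, write $z_i=\langle u,\cL_\ell X_i^{(\ell)}\rangle$, where $i$ now runs over all $N$ rows. Let $\mu=m^{-1}\sum_\ell\cL_\ell\E X_1^{(\ell)}$. We claim that, with probability at least $1-2e^{-t}$, all unit $u$ satisfy
\begin{equation}\label{reg}
\#\{i:|z_i|>a\}\lesssim h,\qquad\left|\frac1N\sum_i\psi_a(z_i)-\langle u,\mu\rangle\right|\lesssim\delta.
\end{equation}

Let $\phi$ be $1$-Lipschitz, with $\phi(0)=0$ and $|\phi|\le a$. By symmetrization and contraction, the variable $\Xi=\sup_u|\sum_i(\phi(z_i)-\E\phi(z_i))|$ has mean at most $4\sqrt{Nd}$. Each summand has variance at most one. Talagrand's inequality for independent summands (Klein and Rio (2005)\cite{KR}) gives
\[
\Xi\lesssim\E\Xi+\sqrt{Nt}+at\lesssim N\delta
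\]
with probability at least $1-e^{-t}$. For $\phi=\psi_a$ we have $|\E\phi(z_i)-\E z_i|\le a^{1-q}\le\delta$, which gives the second bound. For $\phi(z)=(|z|-a/2)_+\wedge(a/2)$ we have $\E\phi(z_i)\lesssim a^{1-q}\le\delta$. This gives the first bound, since $N\delta/a=h$.

As $ah=N\delta$, the bounds (\ref{reg}) survive, with larger constants, any modification of $O(h)$ rows.

\subsection{\textbf{Proof of Lemma \ref{L1}}}
\begin{proof}
Replace each clean row by its truncation at norm $\tau$. We first bound the number of deleted rows.

Suppose that a set $S$ of $j$ clean rows is aligned. Let $w_1$ be one of them. Whenever some $i\in S$ has $\langle w_k,X_i\rangle\le a_j|w_k|/2$, set $w_{k+1}=w_k+X_i$. Alignment gives $|w_k|>ka_j$. On the other hand $|w_{k+1}|^2\le|w_k|^2+a_j|w_k|+\tau^2$, so $|w_k|\le ka_j/2+\tau\sqrt k$ by induction. The process therefore stops at some
\[
1\le k<\frac{4\tau^2}{a_j^2}\le D:=\frac{4j}{C_1^2L}.
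\]
In particular $j\ge2L$. Moreover, every row of $S$ has projection greater than $a_j/2$ on the direction of a sum of at most $D$ rows of $S$.

There are at most $N^{2D}$ such sums. Given the rows in a sum, each other row has so large a projection with probability at most $(2/a_j)^q\le4j/(C_1^2n)$, independently. As $D\le j/2$, the expected number of aligned clean sets of size $j$ on one machine is at most
\[
\left(\frac{en}{j}\right)^jN^{2D}\left(\frac{4j}{C_1^2n}\right)^{j-D}\le\left(\frac{2e}{C_1}\right)^jN^{3D}\le e^{-2j}
\]
for large $C_1$. Let $\Delta$ be the largest total size, over all machines, of a family of disjoint aligned clean sets. Disjoint sets are independent, so summing over families gives
\[
\E e^\Delta\le\prod_S\left(1+e^{|S|}\PP(S\text{ is aligned})\right)\le\exp\Big(m\sum_{j\ge2L}e^{-j}\Big)\le e.
\]
Thus $\Delta\le t+1$ with probability at least $1-e^{-t}$. Removing a maximal family and all outliers leaves no aligned set. The filters therefore delete $O(h)$ rows in total.

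Regard deleted rows as zeros. Then (\ref{reg}) holds for the filtered rows with $\delta=\delta_0$. For a unit $u$, let $k_\ell$ count the filtered rows on machine $\ell$ with $|z_i|>a$, so that $\sum_\ell k_\ell\lesssim h$. Apply (\ref{profile}) in the direction $\cL_\ell^*u$. By concavity,
\[
\frac1N\sum_i|z_i-\psi_a(z_i)|\lesssim\frac1N\sum_\ell\left(\tau\sqrt{Lk_\ell}+n^{1/q}k_\ell^{1-1/q}\right)\lesssim\tau\sqrt{\frac{\gamma L}n}+\gamma^{1-1/q}.
\]
Combine this with (\ref{reg}) and take the supremum over $u$.
\end{proof}

\subsection{\textbf{Proof of Lemma \ref{L2}}}
\begin{proof}
With large constants $C_2,C_3$, put
\[
M=15(1+m/h)\omega nd,\quad b=\frac{B}{C_2L},\quad v_j=\frac{2M}{2^jb},\quad s=C_3(d+t+L).
\]
The assumption on $B$ makes $b$ a large multiple of $dL$ or more. We use (\ref{reg}) with
\[
\delta=\delta_0+L^{3/2}\sqrt{v_0hs}/N.
\]
Since $s\lesssim(d+t)L$ and $B\ge dL^6$,
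\[
\delta\lesssim\delta_0+L^3\sqrt{\frac{\omega(\gamma+1/n)d(d+t)}{mB}}\lesssim\delta_0+L^3\sqrt{\frac{\omega\gamma d(d+t)}{mB}}.
\]
It is thus enough to attain error $O(\delta)$.

\emph{Step 1: trimming.} Each machine sets to zero its rows of norm greater than $\sqrt d\,\gamma^{-1/q}$. A clean row is affected with probability at most $\gamma$, so $O(h)$ rows change with probability at least $1-e^{-t}$. The machine then sets its largest rows to zero until the sum of squared norms is at most $M$.

Let $\Delta_\ell$ be the number of rows that this second operation would remove from the clean data. If $\Delta_\ell\ge j$, then $\sum_i1\wedge(j|X_i^{(\ell)}|^2/M)\ge j$. This sum has mean at most $j/(15(1+m/h))$. Chernoff's inequality gives $\PP(\Delta_\ell\ge j)\le(e/(15(1+m/h)))^j$, and hence $\E e^{\Delta_\ell}\le1+h/m$. So $\sum_\ell\Delta_\ell\le h+t$ with probability at least $1-e^{-t}$. Outliers cause at most $\varepsilon N$ further removals. From now on we condition on trimmed rows that satisfy (\ref{reg}), and $z_i$ refers to these rows.

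\emph{Step 2: the messages.} Each machine sends the sum of its rows to accuracy $1/N$, using $O(dL)$ bits. Let $J$ be the largest $j\ge1$ with $2^js\le h$ and $v_jL\ge\gamma^{-2/q}$, or $J=0$ if there is none. Then $J\lesssim L$.

For each level $0\le j\le J$, the machine sorts its rows by decreasing norm and cuts them into groups of $2^j$, padding with zeros. It picks one row uniformly from each group and concatenates the picks into a vector $\mathbf y$. For $j=0$ we have $|\mathbf y|^2\le M$. For $j\ge1$, each pick after the first is no longer than any row of the preceding group, so $|\mathbf y|^2\le d\gamma^{-2/q}+2^{-j}M$. In both cases $|\mathbf y|^2\le v_jb$.

To encode $\mathbf y$, use a fresh shared sequence of independent standard Gaussian vectors $g_1,g_2,\dots$. Let $\mathbf e=\mathbf y/|\mathbf y|$, or any unit vector if $\mathbf y=0$, and draw $\zeta\sim N(0,1)$. Send the first index $i$ such that
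\[
\left|\langle g_i,\mathbf e\rangle-|\mathbf y|/\sqrt{v_j}-\psi_{\sqrt b}(\zeta)\right|\le1/N.
\]
Each index qualifies with probability at least $e^{-4b}$. Hence all indices are at most $e^{6b}$, except with probability $m(J+1)\exp(1-e^{2b})\le e^{-t}$. A larger index is replaced by a failure symbol, so the message has at most $B$ bits. The selection does not involve the components of the $g_i$ orthogonal to $\mathbf e$. Thus $G=(I-\mathbf e\mathbf e^T)g_i+\zeta\mathbf e$ is standard Gaussian and independent of the picks, and
\begin{equation}\label{code}
\left|\sqrt{v_j}\,g_i-\mathbf y-\sqrt{v_j}\,G\right|\le\sqrt{v_j}\left(1/N+(|\zeta|-\sqrt b)_+\right).
\end{equation}

\emph{Step 3: the statistic.} Fix a unit vector $u$. The center projects each received row on $u_\ell=\cL_\ell^*u$. For a group $g$ at level $j$, with picked row $I_g$, it obtains
\[
w_g=z_{I_g}+\nu_g+e_g.
\]
The $\nu_g\sim N(0,v_j|u_\ell|^2)$ are independent, and $e_g$ comes from the error in (\ref{code}). For $j\ge1$ the center draws an independent copy $\nu'_g$ of $\nu_g$. Then $\nu_g+\nu'_g$ has the noise law of level $j-1$. Put $b_j=2\sqrt{v_jL}$ and $\phi_j(z)=z-\psi_{2a+b_j}(z)$, and define
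\[
S(u)=\sum_{g\text{ at level }0}\phi_0(w_g)+\sum_{j=1}^J2^j\sum_{g\text{ at level }j}\left[\phi_j(w_g)-\phi_{j-1}(w_g+\nu'_g)\right].
\]
We show that, with probability at least $1-CLe^{-s}$,
\begin{equation}\label{audit}
\Big|S(u)-\sum_i(z_i-\psi_a(z_i))\Big|\lesssim ah=N\delta.
\end{equation}
Let $S^*$ be the same statistic with the two arguments replaced by $z_{I_g}+\psi_{b_j}(\nu_g)$ and $z_{I_g}+\psi_{b_{j-1}}(\nu_g+\nu'_g)$. Call a row exceptional if $|z_i|>a$. There are $O(h)$ exceptional rows, and only they contribute to $S^*$.

The expectation of $S^*$ telescopes to $\sum_i\E\phi_J(z_i+\psi_{b_J}(\nu))$, where $\nu$ has the level-$J$ noise law of the machine holding row $i$. This differs from the sum in (\ref{audit}) by $O(h(a+b_J))$. By the maximality of $J$, either $2^{J+1}s>h$ or $v_{J+1}L<\gamma^{-2/q}$. In both cases $b_J\lesssim a$.

At level $0$, Hoeffding's inequality bounds the fluctuation of $S^*$ by $Cb_0\sqrt{hs}$. At level $j\ge1$, the summands are independent and bounded by $C2^j(a+b_j)$, with total variance $O(2^jh(a+b_j)^2)$. As $2^js\le h$, Bernstein's inequality bounds their fluctuation by
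\[
C(a+b_j)\sqrt{2^jhs}\lesssim a\sqrt{2^jhs}+\sqrt{v_0Lhs}.
\]
Each bound fails with probability at most $2e^{-s}$, and their sum over the levels is $O(ah)$.

It remains to compare $S(u)$ with $S^*$. A centered Gaussian variable $\zeta$ of variance at most one satisfies
\[
\E\exp\left(\tfrac14(|\zeta|-2\sqrt L)_+^2\right)\le1+2N^{-2}.
\]
With (\ref{code}), this shows that the differences between the arguments in $S(u)$ and $S^*$ at level $j$ have sum of squares $O(v_js)$, except with probability $Ce^{-s}$. Also, $O(2^{-j}h)$ exceptional rows are picked. This is immediate for $j=0$, and holds with probability $1-e^{-s}$ for $j\ge1$ by Chernoff's inequality. Changing an argument by $\xi$ changes its term by at most $|\xi|$ for an exceptional row, and by at most $(|\xi|-a)_+\le\xi^2/a$ for any other row. Level $j$ thus contributes at most
\[
C2^j\left(\sqrt{2^{-j}hv_js}+v_js/a\right)\lesssim\sqrt{v_0hs}
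\]
to $|S(u)-S^*|$. Summing over $j$ proves (\ref{audit}).

\emph{Step 4: the estimator.} The center knows $\sum_iz_i$ up to rounding. By (\ref{reg}) and (\ref{audit}), the number $(\sum_iz_i-S(u))/N$ is within $O(\delta)$ of $\langle u,\mu\rangle$. By the choice of $s$, with probability at least $1-e^{-t}$ this holds on a $1/2$-net of the sphere of size at most $5^d$. A vector $\widehat\mu$ that minimizes the largest discrepancy over the net satisfies $|\widehat\mu-\mu|\lesssim\delta$.
\end{proof}

\subsection{\textbf{Proof of Lemma \ref{L3}}}
\begin{proof}
Drop the index $\ell$. For each integer $J\in[C_4d,n']$, form $J$ groups of $\lfloor n'/J\rfloor$ rows. Let $M_J(u)$ be a median of the group averages of $\langle u,Y_i\rangle^2$, and put $\varrho_J=6\kappa^2\sqrt{J/n'}$.

For clean data and a fixed unit $u$, a group average differs from $u^T\Sigma u$ by more than $\varrho_J$ with probability at most $1/16$. These events are defined by two quadratic inequalities in $u\in\R^d$. They therefore form a class of VC dimension $O(d)$, by the bound on sign patterns of Warren (1968)\cite{War}. For large $C_4$, the supremum over $u$ of the fraction of such groups has mean at most $1/16+C\sqrt{d/J}\le1/8$. By the bounded differences inequality, it reaches $1/4$ with probability at most $e^{-J/32}$. Let $T$ be the largest $J$ for which it does, or zero if there is none.

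Among matrices $0\preceq A\preceq\kappa^2I$ with eigengap at least one, choose one satisfying $\sup_u|M_J(u)-u^TAu|\le\varrho_J$ for all $J\in[\widehat J,n']$, with the integer $\widehat J\ge C_4d$ as small as possible. The matrix $\Sigma$ satisfies these constraints for $J\ge J_*:=\lceil C_4d\rceil+T+4o+1$. Hence $\eta\le2\varrho_{J_*}$ if $J_*\le n'$, and always $\eta\le\kappa^2$.

Finally, the $T_\ell$ are independent and $\E\exp((T_\ell-z)_+/64)\le1+Ce^{-z/32}$. Markov's inequality gives the last assertion.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{T1}}}
\begin{proof}
The error is at most $\sqrt{2K}$, so we may assume that $dL/n$ and $\gamma=\varepsilon+t/N$ are below a small constant.

For a unit $H\in\mathcal H$, the inner product $\langle H,\Phi(XX^T;G',G'')\rangle$ is a quadratic form in $X$. Its matrix has rank at most $K$ and norm at most $(1+\|G'\|_F)(1+\|G''\|_F)$. Its $L_q$ norm is therefore at most $K\kappa^2(1+\|G'\|_F)(1+\|G''\|_F)$. By (\ref{profile}), the filter with $\tau=\sqrt{n'/L}$ always has bounded output. We can thus choose $\Lambda_1,\dots,\Lambda_r$ in turn so that the clean $Z_i/\Lambda_j$ satisfy the moment condition of Lemma \ref{L1} and every output of $\operatorname{Refine}(j)$ is bounded by a constant.

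\emph{The population recursion.} Fix a machine. Let $\bar G_0=0$ and $\bar G_j=\Phi(\Sigma-A;\bar G_{j-1},\bar G_{j-1})$. These matrices are bounded for $j\le r$. If $\eta$ is below a small constant, then $\|\Pi-P\|_F\lesssim\eta$, so the range of $\Pi$ is the range of $P+G_*$ for some $G_*\in\mathcal H$ with $\|G_*\|_F\lesssim\eta$. This $G_*$ solves (\ref{riccati}), and hence
\[
\|\bar G_j-G_*\|_F\lesssim\eta\|\bar G_{j-1}-G_*\|_F.
\]
Put $\Theta^*=(P+G_*)(P+G_*)^T$ in this case, and $\Theta^*=\Pi$ otherwise. Since $(P+G_*)^T(P+G_*)=P+G_*^TG_*$, in both cases $\Theta^*$ has the same range as $\Pi$ and $\Theta^*\succeq\Pi$. Also $\bar\Theta=(P+\bar G_r)(P+\bar G_r)^T$ satisfies $\|\bar\Theta-\Theta^*\|_F\lesssim\eta^{r+1}$. Lemma \ref{L3} with $z=32L$ gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{pop}
\frac1m\sum_\ell\|\bar\Theta_\ell-\Theta^*_\ell\|_F\lesssim(dL/n)^{(r+1)/2}+\gamma.
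\end{equation}

\emph{The sampling error.} The calls to $\operatorname{Refine}$ form two binary trees. A call $v$ of level $j\ge1$ returns $G_v=\Phi(\Sigma-A;G',G'')+\xi_v$, where $\xi_v$ is the error of its filtered average. Subtracting $\bar G_j$ gives
\[
G_v-\bar G_j=\xi_v+\mathcal D^{-1}\left[-(G'-\bar G_{j-1})(\Sigma-A)(P+G'')+(Q-\bar G_{j-1})(\Sigma-A)(G''-\bar G_{j-1})\right].
\]
At the top, before rounding,
\[
W'(W'')^T-\bar\Theta=(G'-\bar G_r)(P+G'')^T+(P+\bar G_r)(G''-\bar G_r)^T.
\]
Repeated substitution yields $W'_\ell(W''_\ell)^T-\bar\Theta_\ell=\sum_v\cL_{v,\ell}\xi_{v,\ell}$. There are $O(1)$ terms, and the linear maps have bounded norm. The map $\cL_{v,\ell}$ involves only $\Sigma^{(\ell)}$, the pilot, and the outputs at the siblings of $v$ and of its ancestors, the two roots being counted as siblings. It therefore does not depend on the block used by $v$.

Condition on all other blocks of all machines, and apply Lemma \ref{L1} in dimension at most $Kd$. The filter term is $\tau\sqrt{\gamma L/n'}=\sqrt\gamma$. For a clean $Z$, H\"older's inequality bounds the truncation bias by a constant times
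\begin{equation}\label{bias}
\PP(|Z|>\Lambda_j\tau)^{1-1/q}\lesssim(\sqrt d/\tau)^{q-1}\lesssim(dL/n)^{(p-2)/4}.
\end{equation}
Sum over $v$, and add (\ref{pop}) and the rounding error. The matrix formed by the center is then within the claimed bound of $m^{-1}\sum_\ell\Theta^*_\ell$. The latter has top projector $\Pi$ and eigengap at least one, so the Davis--Kahan theorem gives the first assertion.

\emph{Symmetric innovation.} As observed in \cite{LBZ}, truncation by norm preserves the reflection symmetries. The covariance of $X1_{\{|X|^2\le2\kappa^4d\}}$ is thus diagonal in the same basis. Each diagonal entry decreases by at most $\kappa^2\PP(|X|^2>2\kappa^4d)^{1/2}\le1/2$. After multiplication by $\sqrt2$ we have an instance with the same $\Pi$ and moment bound $\sqrt2\kappa$. Now $|Z|\lesssim\sqrt d\,|PX|$, so $\PP(|Z|>\Lambda_j\tau)\lesssim(\sqrt d/\tau)^p$. The bound (\ref{bias}) becomes $(dL/n)^{(p-2)/2}$, and (\ref{pop}) is small enough because $r\ge p$.
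\end{proof}

\subsection{\textbf{Proof of Theorem \ref{T2}}}
\begin{proof}
Write $\R^d=\R^K\oplus\R^D$ with $D=d-K\ge d/2$, and let $P_0$ project onto $\R^K$.

\emph{Step 1: a family of laws.} Let $0<\pi\le1/2$. Let $H_{\nu,v}$ be the law of $\pm(e_1+Y)/(10\pi^{1/p})$, where $Y\sim N(\nu,vI_D)$ and the sign is independent and uniform. Define
\[
F_\mu=(1-\pi)N(0,4P_0)+\pi H_{\mu,3},\qquad\beta=\pi^{1-2/p}/100.
\]
For $|\mu|\le1$, the directional $p$-th moments of $F_\mu$ are at most $(2\sqrt p)^p+(\sqrt p/4)^p\le\kappa^p-1$. Its covariance is
\[
3\beta I+(4-4\pi-3\beta)P_0+\beta(e_1+\mu)(e_1+\mu)^T,
\]
with eigengap at least $3/2$. The top eigenspace is spanned by $e_2,\dots,e_K$ and $e_1+\alpha\mu$. Here $\alpha=\beta/(\lambda-\beta|\mu|^2)\in[\beta/4,\beta]$, where $\lambda$ is the top eigenvalue of the sum of the last two terms. Its projector $\Pi_\mu$ therefore satisfies
\begin{equation}\label{direction}
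(I-P_0)\Pi_\mu e_1=\alpha'\mu\qquad\text{for some }\alpha'\ge\beta/5.
\end{equation}

\emph{Step 2: the pooled terms.} These are standard; compare Cai, Ma and Wu (2013)\cite{CMW}. The divergence between samples of size $N$ from $N(0,I+2\Pi)$ and $N(0,I+2\Pi')$ is $N\|\Pi-\Pi'\|_F^2/3$. For two hypotheses with divergence at most $t/4$, the Bretagnolle--Huber inequality gives error probability at least $e^{-t/4}/4>e^{-t}$. Hence $\mathcal R(B)\gtrsim\sqrt{t/N}$. For large $d$, Fano's inequality on a local packing of $e^{cd}$ perturbations of one eigenvector gives $\mathcal R(B)\gtrsim\sqrt{d/N}$. For bounded $d$ this follows from the previous bound.

For $\varepsilon>0$, take $\pi=\varepsilon/4$ and $|\mu|=1$. A sample from $F_\mu$ is a sample from $N(0,4P_0)$ with independently chosen outliers, whose number exceeds $\varepsilon N$ with probability at most $1/4$. The two projectors are at distance at least $\beta/5$. Hence $\mathcal R(B)\gtrsim\varepsilon^{1-2/p}$.

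\emph{Step 3: parameters.} Put
\[
k=\lfloor\varepsilon n\rfloor\vee\left\lfloor\frac{t}{4pm\log d}\right\rfloor,\qquad x_0=\frac{\sqrt{kd}}n.
\]
If $k=0$, then $\Psi(x,y)/\sqrt{\log d}\le x/\sqrt{y\log d}\lesssim\sqrt{(d+t)/N}$ because $B\ge d$, and Step 2 suffices. If $k\ge1$, then $x_0\gtrsim x/\sqrt{\log d}$, so it is enough to show $\mathcal R(B)\gtrsim\Psi(x_0,y)$.

Note that $(k/n)^{1-2/p}\lesssim\rho_0$. Let $d_0$ be a large constant. If $k>d/d_0$, then $\Psi(x_0,y)\lesssim(k/n)^{1-2/p}$. We may therefore assume
\begin{equation}\label{wlog}
1\le k\le d/d_0,\qquad\Psi(x_0,y)\ge(k/n)^{1-2/p}.
\end{equation}
Choose
\[
\pi=\tfrac12\wedge(x_0\vee y),\qquad\theta=\frac{k+(n-k)\pi}{k},\qquad\sigma^2=10^{-3}\min\left\{\frac1d,\frac1{\theta^2k},\frac{d+t}{\theta mB}\right\}.
\]
Then $\pi\ge x_0$ and $2\le\pi n/k\le\theta\le2\pi n/k$. It follows that
\begin{equation}\label{radius}
\varrho:=\frac{\beta\sigma\sqrt D}{100}\gtrsim\pi^{1-2/p}\min\left\{\frac{x_0}\pi,\frac{x_0}{\sqrt{\pi y}}\right\}\gtrsim\Psi(x_0,y),
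\end{equation}
with constants that do not depend on $d_0$.

\emph{Step 4: a planted experiment.} Draw independent $\mu\sim N(0,\sigma^2I_D)$ and $Z_1,\dots,Z_k\sim N(0,I_D)$. Independently on each machine, choose a uniform injection $\iota:\{1,\dots,k\}\to\{1,\dots,n\}$. Draw row $\iota(j)$ from $H_{\mu+Z_j,2}$, and draw the other rows from $F_\mu$. Call a row heavy if it is planted or comes from the component $H_{\mu,3}$.

Let $\cI_0$ consist of the randomness of the protocol, the sets of heavy positions, their signs, and all rows that are not heavy. Let $\cI$ consist of $\cI_0$ and the vectors $U_j=Z_j+\theta\mu$. Given $\cI$, the vector $\mu$ is Gaussian with covariance $\sigma_1^2I$, where $\sigma_1^{-2}=\sigma^{-2}+\theta^2k$. Thus $\sigma^2/2\le\sigma_1^2\le\sigma^2$. Given $(\cI,\mu)$, the messages $M_\ell$ are independent.

Let $\PP$ be the joint law of $(\cI,\mu,M_1,\dots,M_m)$. Under $\QQ$, keep the law of $\cI$ and the conditional law given $\cI$ of each other component, but make these components conditionally independent. We claim that
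\begin{equation}\label{kl}
\KL(\PP\|\QQ)\vee\KL(\QQ\|\PP)\le7\sigma^2\theta mB\le0.007(d+t).
\end{equation}

\emph{Step 5: proof of (\ref{kl}).} The two divergences equal
\[
\sum_\ell\E\KL(\PP_{\mu|M_\ell,\cI}\|\PP_{\mu|\cI})\qquad\text{and}\qquad\sum_\ell\E\KL(\PP_{\mu|\cI}\|\PP_{\mu|M_\ell,\cI}).
\]
Fix a machine, with message $M$ and $n_1$ heavy rows. Given $\cI_0$, the map $\iota$ is a uniform injection into the heavy positions. The Gaussian parts of the heavy rows form the $n_1\times D$ matrix
\[
\Gamma+V',\qquad\Gamma=\mathbf1\mu^T+W+V.
\]
Here $V,V'$ are independent standard Gaussian matrices, row $\iota(j)$ of $W$ is $Z_j$, and the other rows of $W$ are fresh standard Gaussian vectors. Define $\mathbf a\in\R^{n_1}$ to equal $1-\theta$ at planted positions and $1$ elsewhere. Its norm depends only on $n_1$. Put $\widetilde\mu=\mu+V^T\mathbf a/|\mathbf a|^2$. Then
\[
\Gamma=\mathbf a\widetilde\mu^T+\Gamma_0,
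\]
where $\Gamma_0$ is the sum of $(I-\mathbf a\mathbf a^T/|\mathbf a|^2)V$ and the matrix $W$ with each $Z_j$ replaced by $U_j$. Given $\cI$, the triple $(\iota,\Gamma_0,V')$ is independent of $(\mu,\widetilde\mu)$. Hence $\mu\to\widetilde\mu\to M$ is a Markov chain given $\cI$.

Let $\widehat V=\E[V'\mid\Gamma,M,\cI_0]$. Gaussian differentiation gives $\nabla_\Gamma\log\PP(M\mid\Gamma,\cI_0)=\widehat V$. The score of the message is therefore
\[
\dot\ell:=\nabla_{\widetilde\mu}\log\PP(M\mid\widetilde\mu,\cI)=\E[\widehat V^T\mathbf a\mid\widetilde\mu,M,\cI].
\]
A standard Gaussian vector conditioned on an event of probability $w$ has mean of squared norm at most $2\log(1/w)$. As $M$ takes at most $2^B$ values, $\E[\|\widehat V\|_F^2\mid\cI_0]\le2B$.

Now condition on $\cI_0$ alone. Whatever $\iota$ is, the rows of $W$ are independent standard Gaussian vectors, independent of $\mu$. So $\mathbf a$ is independent of $(\Gamma,V')$, and hence of $\widehat V$. By exchangeability, $\E[\mathbf a\mathbf a^T\mid\cI_0]$ has eigenvalue $(n_1-\theta k)^2/n_1$ along $\mathbf1$, and its other eigenvalues are at most $\theta^2k/n_1$. Jensen's inequality gives
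\begin{equation}\label{fisher}
\E[|\dot\ell|^2\mid\cI_0]\le2B\,\frac{(n_1-\theta k)^2+\theta^2k}{n_1}.
\end{equation}

Given $\cI$, the vector $\widetilde\mu$ is Gaussian with covariance $vI$, where $v=\sigma_1^2+|\mathbf a|^{-2}$. For a law with density $f$ relative to such a Gaussian, the transport and logarithmic Sobolev inequalities bound the squared Wasserstein distance between the two by $v^2\E_f|\nabla\log f|^2$ (see Otto and Villani (2000)\cite{OV}). The laws of $\widetilde\mu$ given $\cI$ and given $(M,\cI)$ can thus be coupled with mean squared distance at most $v^2\E[|\dot\ell|^2\mid M,\cI]$.

Both conditional laws of $\mu$ arise from these two by the same Gaussian kernel, which has slope $\sigma_1^2/v$ and variance $\sigma_1^2/(v|\mathbf a|^2)$. By joint convexity of the divergence, their divergence in either order is at most
\[
\tfrac12\sigma_1^2(1+\sigma_1^2|\mathbf a|^2)\,\E[|\dot\ell|^2\mid M,\cI].
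\]
We have $|\mathbf a|^2\le n_1+\theta^2k$ and $\sigma^2\theta^2k\le1$. Since $n_1-k$ is binomial with parameters $(n-k,\pi)$, we also have $\E n_1=\theta k$, $\operatorname{Var}n_1\le\theta k$, and
\[
\E\frac1{n_1}\le\frac1k\wedge\frac1{(n-k)\pi}\le\frac2{\theta k}.
\]
By (\ref{fisher}), each expected divergence is at most
\[
\sigma^2B\,\E\left[(2+\sigma^2n_1)\frac{(n_1-\theta k)^2+\theta^2k}{n_1}\right]\le\sigma^2B(6\theta+2)\le7\sigma^2\theta B.
\]
This proves (\ref{kl}).

\emph{Step 6: the protocol fails in the planted experiment.} The event $\mathcal A=\{|\mu|\le1,\ \max_j|Z_j|\le2\sqrt D\}$ has probability at least $0.99$ under both $\PP$ and $\QQ$. Split it into $\mathcal A_0$, where $\|\widehat\Pi-\Pi_\mu\|_F\le\varrho$, and the remainder $\mathcal A_1$.

On $\mathcal A_0$, (\ref{direction}) places $\mu$ within $5\varrho/\beta\le\sigma_1\sqrt D/10$ of the span of $(I-P_0)\widehat\Pi e_1$. Under $\QQ$, this span is independent of $\mu$ given $\cI$. Anderson's inequality gives
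\[
\QQ(\mathcal A_0)\le\PP(\chi^2_{D-1}\le D/100)\le e^{-D},\qquad\text{so}\qquad\QQ(\mathcal A_1)\ge0.9.
\]
For any two laws and any event $E$, we have $P_1(E)\log(1/P_2(E))\le\KL(P_1\|P_2)+\log2$. If $t\le d$, this and (\ref{kl}) give $\PP(\mathcal A_0)\le0.05$, so $\PP(\mathcal A_1)\ge0.9$. If $t>d$, the reverse divergence gives $0.9\log(1/\PP(\mathcal A_1))\le0.014t+\log2$. In both cases $\PP(\mathcal A_1)\ge e^{-t/4}$. We can therefore fix $(\mu,Z_1,\dots,Z_k)\in\mathcal A$ for which the error exceeds $\varrho$ with probability at least $e^{-t/4}$.

\emph{Step 7: passing to an instance.} If $k=\lfloor\varepsilon n\rfloor$, the planted rows are at most $\varepsilon N$ outliers chosen independently of a clean sample from $F_\mu$. Some fixed choice of them has failure probability at least $e^{-t/4}$. Hence $\mathcal R(B)\ge\varrho$.

Otherwise $k\le t/(4pm\log d)$, and we use no outliers. Put $w=1/(nd^p)$ and
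\[
F=(1-kw)F_\mu+w\sum_{j=1}^kH_{\mu+Z_j,2}.
\]
The new components add at most $kw\pi^{-1}(C\sqrt d)^p\le1$ to the directional $p$-th moments. They change the covariance by at most $Ckw\pi^{-2/p}d\lesssim(k/n)^{1-2/p}d^{1-p}$ in spectral norm. By (\ref{wlog}) and (\ref{radius}), for large $d_0$ the law $F$ defines an instance whose projector is within $\varrho/2$ of $\Pi_\mu$.

A sample of size $n$ from $F$ uses each new component exactly once with probability
\[
n(n-1)\cdots(n-k+1)\,w^k(1-kw)^{n-k}\ge(2ed^p)^{-k}\ge d^{-2pk}.
\]
Given this event, the sample has the planted law. The event occurs on all machines with probability at least $e^{-t/2}$. On i.i.d.\ data from $F$, the error thus exceeds $\varrho/2$ with probability at least $e^{-3t/4}>e^{-t}$. With (\ref{radius}), this completes the proof.
\end{proof}

\subsection{\textbf{Proof of Corollary \ref{C1}}}
\begin{proof}
The condition in (a) says that $(dL/n)^{(p-2)/4}\le\sqrt{d/N}$, so Theorem \ref{T1} applies.

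For (b), we have $x=d/(n\sqrt m)$ and $y=mB/(2nd)$. Hence
\[
x^{1-2/p}=\sqrt{d/N}\,(m/m_*)^{1/p},\qquad xy^{-2/p}=\sqrt{d/N}\,(2B_*/(mB))^{2/p}.
\]
If $mB\le B_*$, then $y\le1$ and $\Psi$ is the smaller of these two numbers. If $mB>B_*$, the claim follows from $\mathcal R(B)\gtrsim\rho_0$.

In both positive cases of (c), the last term in Theorem \ref{T1} is $dL/n\le\sqrt{d/N}$. For $p<6$, take $n=\lceil d^{3/2}\rceil$ and $m=\lfloor\sqrt d/\log^3d\rfloor$. Then $m/m_*\gtrsim d^{(6-p)/4}/\log^3d$ and $B_*/(md^{9/8})\gtrsim d^{1/8}$, so (b) gives the claim.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{T3}}}
\begin{proof}
We may assume that $d/n+\gamma$ is below a small constant, where $\gamma=\varepsilon+t/N$. Each machine computes the pilot from half of its rows, and sends an approximation $\widehat U_\ell$ of $U_\ell$ to accuracy $1/N$. By Lemma \ref{L3} with $z=0$, with probability at least $1-e^{-t}$ we have $m^{-1}\sum_\ell\eta_\ell^2\lesssim d/n+\gamma$. Condition on pilots for which this holds.

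From its other rows, the machine forms $Z_i=\Phi(Y_iY_i^T;0,0)U_\ell\in\R^{d\times K}$. As in the proof of Theorem \ref{T1}, the clean $Z_i$ have bounded directional $q$-th moments. Denote their mean by $\bar Z_\ell$. Lemma 2 of Fan et al.\ (2019)\cite{Fan}, applied to $A_\ell$ and $\Sigma^{(\ell)}$, states that
\[
\|\Pi-U_\ell U_\ell^T-\bar Z_\ell U_\ell^T-U_\ell\bar Z_\ell^T\|_F\le24\sqrt K\,\eta_\ell^2\qquad\text{if }\eta_\ell\le1/10.
\]
For larger $\eta_\ell$ the left side is bounded, and hence still $O(\eta_\ell^2)$.

The center computes the top $K$ eigenvectors $\bar U$ of $m^{-1}\sum_\ell\widehat U_\ell\widehat U_\ell^T$. Then $\|\bar U\bar U^T-\Pi\|_2\le1/2$, so $\Pi\bar U$ has the same range as $\Pi$ and singular values at least $1/2$. Define $\cL_\ell(z)=(z\widehat U_\ell^T+\widehat U_\ell z^T)\bar U$. These maps of $\R^{d\times K}$ are bounded and known to the center, and
\[
\Big\|\Pi\bar U-\frac1m\sum_\ell\left(\widehat U_\ell\widehat U_\ell^T\bar U+\cL_\ell\bar Z_\ell\right)\Big\|_F\lesssim\frac dn+\gamma.
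\]
It is therefore enough to estimate $m^{-1}\sum_\ell\cL_\ell\bar Z_\ell$ and to output the projector onto the top $K$ left singular vectors of the resulting estimate of $\Pi\bar U$.

After rescaling by constants, Lemmas \ref{L1} and \ref{L2} apply in dimension $Kd$, with $\delta_0\lesssim\rho_0$. There are three options.
\begin{enumerate}
\item Send the filtered average with $\tau=\sqrt d\,x^{-1/q}$. The truncation bias is $O(x^{1-1/q})$, so the error is $O(\rho_0+\sqrt L\,x^{1-1/q})$.
\item If $y\le1$, send the filtered average with $\tau=\sqrt d\,y^{-1/q}$, and apply Lemma \ref{L2} to $Z_i1_{\{|Z_i|>\tau\}}$. For clean rows, the mean squared norm of these vectors is $O(d^{q/2}\tau^{2-q})=O(dy^{1-2/q})$. The error is $O(\rho_0+L^3xy^{-1/q})$.
\item Apply Lemma \ref{L2} to the $Z_i$ with $\omega=1$. The error is $O(\rho_0+L^3xy^{-1/2})$.
\end{enumerate}
A filtered average costs $O(dL)$ bits at accuracy $1/N$, so each option fits in the budget. Since $1/q=2/p$, and $y^{-1/2}\le y^{-1/q}$ for $y>1$, the best option has error $O(\rho_0+L^3\Psi(x,y))$. This proves the upper bound. If $m\le n/d$, then $d/n\le\sqrt{d/N}$, and Theorem \ref{T2} gives the two-sided statement.
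\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AZ} P. Abdalla and N. Zhivotovskiy (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.
\bibitem{ABLY} M. Aliakbarpour, V. Braverman, Y. Liu and J. Yin (2026). High-dimensional robust mean estimation from doubly corrupted and heterogeneous batches. arXiv:2602.20698.
\bibitem{BHO} L. P. Barnes, Y. Han and A. \"Ozg\"ur (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21.
\bibitem{BGM} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}.
\bibitem{CMW} T. T. Cai, Z. Ma and Y. Wu (2013). Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.} 41.
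\bibitem{CD} V. Charisopoulos and A. Damle (2022). Communication-efficient distributed eigenspace estimation with arbitrary node failures. arXiv:2206.00127.
\bibitem{Dep} J. Depersin (2020). Robust subgaussian estimation with VC-dimension. arXiv preprint.
\bibitem{Fan} J. Fan, D. Wang, K. Wang and Z. Zhu (2019). Distributed estimation of principal eigenspaces. \emph{Ann. Statist.} 47, 3009--3031.
\bibitem{GSS} D. Garber, O. Shamir and N. Srebro (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. arXiv:1702.08169.
\bibitem{Gil} M. B. Giles (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz (2019). Communication complexity of estimating correlations. \emph{STOC}.
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan (2010). The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory} 56.
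\bibitem{HLW} Y. He, Z. Liu and Y. Wang (2022). Distributed learning for principle eigenspaces without moment constraints. arXiv:2204.14049.
\bibitem{IW} P. Indyk and D. P. Woodruff (2005). Optimal approximations of the frequency moments of data streams. \emph{STOC}.
\bibitem{IKMS} V. Iverson, G. Kamath, A. Mouzakis and A. Smith (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.
\bibitem{Ke} Y. Ke, S. Minsker, Z. Ren, Q. Sun and W.-X. Zhou (2019). User-friendly covariance estimation for heavy-tailed distributions. \emph{Statist. Sci.} 34, 454--471.
\bibitem{KR} T. Klein and E. Rio (2005). Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33.
\bibitem{KoLi} V. Koltchinskii and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.
\bibitem{LBZ} K. Li, H. Bao and L. Zhang (2020). Robust covariance estimation for distributed principal component analysis. arXiv:2010.06851.
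\bibitem{LLW} W. Li, Z. Li, S. Wang, Y. Yin and J. Zhu (2025). Debiased distributed PCA under high dimensional spiked model. arXiv:2505.22015.
\bibitem{LZZ} Z. Li, X. Zhang and W. Zhou (2025). Few-round distributed principal component analysis: closing the statistical efficiency gap by consensus. arXiv:2503.03123.
\bibitem{LM} G. Lugosi and S. Mendelson (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49.
\bibitem{Min} S. Minsker (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} 46, 2871--2903.
\bibitem{OR} R. I. Oliveira and Z. F. Rico (2022). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. arXiv:2209.13485.
\bibitem{OV} F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173.
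\bibitem{Ste} G. W. Stewart (1973). Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Rev.} 15.
\bibitem{War} H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.
\bibitem{YWS} Y. Yu, T. Wang and R. J. Samworth (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102.
\end{thebibliography}
\end{document}
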